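# Nearly Optimal Agnostic Learning from Quantum Examples with Global and Local Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum examples allow decision trees, DNF formulas and functions of small spectral norm to be learned in polynomial time under the uniform distribution. The known algorithms search for a large Fourier coefficient in every round, and use polynomially more examples than the lower bounds require. We show that each search can be replaced by a single measurement of the current residual. For every convex Lipschitz loss, $T$ examples give excess risk $O(A\sqrt{\log T/T})$ over the functions of spectral norm at most $A$, whatever the number of variables. This rate is optimal for proper learners. Boolean functions of spectral norm at most $A$ can then be learned agnostically in polynomial time from $O(A^2\epsilon^{-2}\log(1/\epsilon))$ examples, and $\Omega(A^2\epsilon^{-2})$ are necessary. The analysis uses only the $L^2$ norms of the atoms, so it also applies to characters restricted to subcubes. With these local atoms, decision trees with $s$ leaves can be learned agnostically in polynomial time from $\tilde O(s^{1+\gamma}\epsilon^{-2-\gamma})$ examples for every fixed $\gamma>0$, against a lower bound of $\Omega(s\epsilon^{-2})$.

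## 1 Introduction

Many learning algorithms for the uniform distribution rely on a bound on the spectral norm, the sum of the absolute values of the Fourier coefficients. With membership queries, such bounds lead to polynomial-time algorithms for decision trees [1] and DNF formulas [2]. For decision trees this extends to the agnostic setting [3], where the target is arbitrary and the learner must come within $\epsilon$ of the best concept.

Bshouty and Jackson [4] showed that quantum examples can take the place of the queries. Quantum examples can also remove the dependence on the number $n$ of variables: a parity is identified from a constant number of them, whereas a classical learner needs $n$ queries. What has remained open is how many examples these learning problems require, and whether an efficient learner can approach that number.

**Motivating Example (Part I: the cost of searching).** Let $f(a,w)=(-1)^{w_a}$, where $a\in\{0,1\}^d$ is an address and $w$ consists of $2^d$ data bits. This is a decision tree with $s=2^{d+1}$ leaves. It has $s^2/4$ nonzero Fourier coefficients, each of magnitude $2/s$. A generic weak learner spends order $s^2$ examples to certify one coefficient of that size, and the usual boosting analysis allows order $s^2$ calls to it. Yet every character obtained by Fourier sampling $f$ is useful. A learner could keep them all without certifying any, and let later updates decide their weights.

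Earlier approaches fall into three families.

- The first family samples the spectrum of the target itself. Arunachalam et al. [5] learned Boolean functions with $k$ nonzero coefficients exactly from $O(k^{1.5}\log^2k)$ examples and proved a lower bound of $\Omega(k\log k)$. Ye [6] recently obtained a nearly optimal bound. These results need the target to be sparse. Caro et al. [7] allow arbitrary targets, but their learner for Fourier-sparse concepts only comes within $\epsilon$ of twice the optimal error.

- The second family repeatedly searches for large coefficients of a reweighted target. It includes [2, 3, 4], agnostic boosting [8], and the quantum agnostic learners for decision trees of [9, 10]. For spectral norm $A$, each search must resolve coefficients of size $\epsilon/A$, which takes order $A^2/\epsilon^2$ examples. With fresh examples in each round, the standard round counts give order $A^4/\epsilon^4$ for boosting, and at best $A^2/\epsilon^4$ for the subgradient method of [3]. For DNF formulas with $s$ terms, Jackson, Tamon and Yamakami [11] use $\tilde O(s^3/\epsilon+s^2/\epsilon^2)$ quantum membership queries. Each such query can simulate one quantum example.

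- The third family gives up on running time. Multiplicative updates [12] over all $2^n$ characters learn from $O(nA^2/\epsilon^2)$ classical examples. We borrow several tools from this line of work: product-form updates [13], clipping [14], and the injection of weight used to follow a changing or growing set of experts [15, 16].

Our learner measures the residual once per round and adds the outcome to its dictionary. Sampling in proportion to a squared residual is familiar from low-rank approximation [17]. The point here is that an atom cannot be both correlated with the residuals and missed for long. The expected sum of its squared correlations before it is first sampled is bounded by a constant, so all rounds together cost about as much as one search. Section 4 develops this for the characters and for arbitrary frames.

**Motivating Example (Part II: global versus local atoms).** Order $s^2$ Fourier samples are needed to see a constant fraction of the spectrum of $f$. However, each sample contains one data bit and a uniformly random set of address bits, so a few samples reveal all the address bits. In the unit-norm atoms $2^{d/2}\mathbf 1[a=b](-1)^{w_b}$, the coefficients of $f$ have $\ell^1$ norm $\sqrt{s/2}$, compared with its spectral norm $s/2$. These atoms take values as large as $\sqrt{s/2}$, so an analysis based on their sup norm would lose the whole gain.

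In Section 5 we build such local atoms from unions of Fourier samples, for an arbitrary target. Our results at constant confidence are as follows. None of the bounds depends on $n$.

| Problem | Upper bound | Lower bound |
|---|---|---|
| Excess Lipschitz risk over spectral norm $\le A$, proper | $O(A\sqrt{\log T/T})$ | $\Omega(A\sqrt{\log T/T})$ |
| Examples for spectral norm $\le A$, agnostic, polynomial time | $O(A^2\epsilon^{-2}\log\frac1\epsilon)$ | $\Omega(A^2\epsilon^{-2})$ |
| Examples for $s$-term DNF, polynomial time | $O(s^2\epsilon^{-2}\log\frac s\epsilon)$ | not addressed |
| Examples for $s$-leaf trees, agnostic, polynomial time | $\tilde O(s^{1+\gamma}\epsilon^{-2-\gamma})$ | $\Omega(s\epsilon^{-2})$ |
| The same, in time $\mathrm{poly}(n)\,(s/\epsilon)^{O(\log\log(s/\epsilon))}$ | $\tilde O(s\epsilon^{-2})$ | $\Omega(s\epsilon^{-2})$ |

## 2 Notation and residual sampling

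### 2.1 Notation

Let $\mu$ be a known distribution with full support on a finite set $\mathcal X$. Write $\langle g,h\rangle=\mathbb E_\mu[gh]$ and $\|g\|_2^2=\langle g,g\rangle$. The target is an arbitrary function $f:\mathcal X\to\{-1,1\}$. A *quantum example* is the state

$$|\psi_f\rangle=\sum_x\sqrt{\mu(x)}\,|x,f(x)\rangle .$$

Measuring it in the computational basis gives a classical example $(x,f(x))$ with $x\sim\mu$.

The error of a classifier $g$ is $\mathrm{err}(g)=\Pr_\mu[g\ne f]$. An *agnostic learner* for a class $\mathcal C$ outputs, for every $f$ and with probability at least $1-\delta$, a classifier with error at most $\mathrm{opt}+\epsilon$. Here $\mathrm{opt}=\min_{c\in\mathcal C}\mathrm{err}(c)$, and the output need not lie in $\mathcal C$. We assume $\epsilon\le1/4$ and $\delta\le1/2$.

On the cube $\{0,1\}^n$, $\mu$ is always uniform. The characters are $\chi_\xi(x)=(-1)^{\sum_{i\in\xi}x_i}$ for $\xi\subseteq[n]$. We write $\hat g(\xi)=\langle g,\chi_\xi\rangle$, and the spectral norm of $g$ is $\|\hat g\|_1$. The indicator of a subcube has spectral norm $1$.

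A *loss* is a function $\ell(u,y)$ that is convex and $1$-Lipschitz in $u\in\mathbb R$, with a fixed choice of subgradient $\ell'$. The *risk* and the *residual* of $h:\mathcal X\to\mathbb R$ are

$$L(h)=\mathbb E_\mu\,\ell(h(x),f(x)),\qquad r(x)=-\ell'(h(x),f(x)).$$

Thus $|r|\le1$, and convexity gives, for every function $p$,

$$L(h)-L(p)\le\langle r,p-h\rangle. \tag{1}$$

For classification we use the hinge loss $\ell(u,y)=(1-uy)_+$, with residual $r=f\cdot\mathbf 1[fh<1]$. A Boolean function $c$ has hinge risk $2\,\mathrm{err}(c)$.

We round real hypotheses as in [18]. If $\theta$ is uniform on $[-1,1]$, then $\mathrm{sign}(h-\theta)$ has expected error at most $L(h)/2$. The thresholds of a fixed $h$ form a class of VC dimension at most one. Choosing the best threshold on $O(\epsilon^{-2}\log(1/\delta))$ fresh examples therefore gives, with probability at least $1-\delta$, a classifier $g$ with

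$$\mathrm{err}(g)\le L(h)/2+\epsilon/4. \tag{2}$$

### 2.2 Sampling an atom from the residual

**Definition 1.** An *atom* is a real function $\varphi$ with $\|\varphi\|_2\le1$. A finite family of atoms $\{\varphi_j\}$ has *upper frame bound* $B$ if $\sum_j\langle g,\varphi_j\rangle^2\le B\|g\|_2^2$ for all $g$.

An orthonormal basis has $B=1$. The following lemma is a frame version of the Fourier sampling used in [4].

**Lemma 1.** *Given $h$ with residual $r$, there is a measurement of one quantum example that returns each $j$ with probability $\langle r,\varphi_j\rangle^2/(2B)$, and otherwise returns $\bot$.*

*Proof.* Define

$$|\pi_j\rangle=(2B)^{-1/2}\sum_{x,y}\sqrt{\mu(x)}\,\varphi_j(x)\,\ell'(h(x),y)\,|x,y\rangle .$$

For a real vector $|b\rangle=\sum_{x,y}\sqrt{\mu(x)}\,b(x,y)|x,y\rangle$, put $g(x)=\sum_y\ell'(h(x),y)b(x,y)$. Then $\langle\pi_j|b\rangle=(2B)^{-1/2}\langle g,\varphi_j\rangle$ and $\|g\|_2^2\le2\langle b|b\rangle$. Hence $\sum_j|\pi_j\rangle\langle\pi_j|\preceq I$, and these operators can be completed to a measurement. For $|b\rangle=|\psi_f\rangle$ we have $g=-r$. ∎

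For the characters and the hinge loss, this measurement has a simple circuit. Encode the label $y$ by the bit $(1-y)/2$. Compute the flag $\mathbf 1[yh(x)<1]$ reversibly and measure it. If it equals $1$, apply Hadamard gates to all $n+1$ qubits and measure them. The outcome $(\zeta,1)$ has overall amplitude $\hat r(\zeta)/\sqrt2$, and in that case we return $\zeta$.

### 2.3 Correlation missed before an atom is sampled

The next lemma bounds the total sampling probability of events that can occur only a limited number of times. We write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

**Lemma 2.** *For each $i$ in a finite set, let $Y_{i,1},\dots,Y_{i,T}\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, with $\sum_tY_{i,t}\le\kappa$ always. Let $\beta_i\ge0$ be constants. With probability at least $1-\delta$,*

$$\sum_i\beta_i\sum_{t=1}^T\sqrt{\mathbb E_{t-1}Y_{i,t}}\ \le\ \Big(\sum_i\beta_i\Big)\sqrt{2T\ln(2^\kappa/\delta)}.$$

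*Proof.* We may assume $\sum_i\beta_i=1$. Put $Q_i=\sum_t\mathbb E_{t-1}Y_{i,t}$. Since $2^{-y}\le1-y/2$ on $[0,1]$,

$$\mathbb E_{t-1}2^{-Y_{i,t}}\le\exp(-\mathbb E_{t-1}Y_{i,t}/2).$$

Iterating gives $\mathbb E\big[e^{Q_i/2}\,2^{-\sum_tY_{i,t}}\big]\le1$, and so $\mathbb Ee^{Q_i/2}\le2^\kappa$.

By convexity, $Q=\sum_i\beta_iQ_i$ also satisfies $\mathbb Ee^{Q/2}\le2^\kappa$. Thus $Q\le2\ln(2^\kappa/\delta)$ with probability at least $1-\delta$. By Cauchy–Schwarz, the left side of the claim is at most $\sqrt{TQ}$. ∎

## 3 A learner with a growing dictionary

The learner keeps nonnegative weights on *signed atoms* $a=\pm\varphi$, treating the two signs as separate coordinates. It stores only the nonzero weights.

Its parameters are a number of rounds $T$, a radius $A$, a number $\Lambda\ge\ln(4/\delta)$, and a *list rule*. The list rule turns the measurement outcomes up to round $t$ into a list $N_t$ of at most $K$ atoms. These atoms need not belong to the family that is measured.

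Let $\alpha=A/(KT)$, and let $\eta$ be the power of two in $\big(\frac12\sqrt{\Lambda/T},\sqrt{\Lambda/T}\,\big]$.

**Algorithm.** Start with $v_0=0$ and $N_0=\emptyset$. For $t=1,\dots,T$:

1. Obtain $\tilde w_t$ from $v_{t-1}$ by adding $\alpha$ to both signs of every atom in $N_{t-1}$. Set
$$\rho_t=\max\{1,\|\tilde w_t\|_1/A\},\qquad w_t=\tilde w_t/\rho_t,\qquad h_t=\sum_aw_t(a)\,a .$$
Let $r_t$ be the residual of $h_t$.
2. Measure one example to obtain $(x_t,f(x_t))$. Let $z_t(a)$ be $\eta\,r_t(x_t)a(x_t)$ clipped to $[-\frac12,\frac12]$. Set $v_t(a)=w_t(a)(1+z_t(a))$.
3. Apply Lemma 1 with $h=h_t$ to a second example, and form $N_t$.

Output $\bar h=\frac1T\sum_th_t$.

The algorithm uses $2T$ examples and measures them one at a time. Let $\mathcal F_t$ be generated by the first $t$ rounds, so that $h_t$ and $r_t$ are $\mathcal F_{t-1}$-measurable.

We compare $h_t$ with a function that may change as atoms are listed.

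**Definition 2.** A *moving comparator* is a random finite family of *pieces* $(\beta_i,a_i,I_i)$. Here $\beta_i>0$, $I_i\subseteq\{1,\dots,T\}$ is a nonempty interval, and $a_i$ is a signed atom from the list $N_{\min I_i-1}$. We require that the vector

$$\nu_t(a)=\sum_{i:\ t\in I_i,\ a_i=a}\beta_i$$

be $\mathcal F_{t-1}$-measurable and satisfy $\|\nu_t\|_1\le A$. The *value* at time $t$ and the *cost* are

$$p_t=\sum_a\nu_t(a)\,a,\qquad H=\sum_i\beta_i\ln\frac{v_{\max I_i}(a_i)}{\alpha}.$$

**Lemma 3.** *If a moving comparator always has cost $H\le A(\Lambda+\frac52)$, then with probability at least $1-\delta/2$,*

$$\sum_{t=1}^T\langle r_t,p_t-h_t\rangle\le15A\sqrt{\Lambda T}.$$

The proof is in Section 7.1 of the Appendix. When we bound costs, we use that $\|v_t\|_1\le3A/2$ for all $t$.

## 4 Global dictionaries and the spectral norm

### 4.1 A risk bound for frames

Let $\{\varphi_j\}$ have upper frame bound $B$, and measure it in step 3. We use the simplest list rule: $N_t=\{\varphi_j\}$ if the outcome is $j$, and $N_t=\emptyset$ if it is $\bot$. Thus $K=1$.

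**Theorem 1.** *Let $0<R\le A$, and run the algorithm with*

$$\Lambda=\ln(1+TR^2/A^2)+\ln(4/\delta).$$

*The output is a combination of at most $T$ atoms, with coefficients of $\ell^1$ norm at most $A$. For every target, every loss, and every $p=\sum_jb_j\varphi_j$ with $\|b\|_1\le A$ and $\|b\|_2\le R$, with probability at least $1-\delta$,*

$$L(\bar h)-L(p)\le\frac{A}{\sqrt T}\Big(15\sqrt\Lambda+2\sqrt{B\ln(4/\delta)}\Big).$$

Taking $R=A$ covers the whole $\ell^1$ ball. The bound involves neither the number of atoms nor their largest values. It therefore holds with $B=1$ for every orthonormal basis, including wavelets and the characters of a biased product distribution.

*Proof.* The first assertion is clear from the algorithm.

Let $\tau_j$ be the first round with outcome $j$, or $\infty$ if there is none. For each $j$ with $b_j\ne0$ and $\tau_j<T$, take the piece

$$\big(|b_j|,\ a_j=\mathrm{sign}(b_j)\varphi_j,\ \{\tau_j+1,\dots,T\}\big).$$

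This is a moving comparator with $p_t=\sum_{j:\tau_j<t}b_j\varphi_j$. By convexity and (1),

$$T\big(L(\bar h)-L(p)\big)\le\sum_t\langle r_t,p_t-h_t\rangle+\sum_t\langle r_t,p-p_t\rangle. \tag{3}$$

For the first sum, put $\omega=1+TR^2/A^2$. The inequality $\ln x\le x$ gives

$$|b_j|\ln\frac{v_T(a_j)}{\alpha}
=|b_j|\Big(\ln\frac{v_T(a_j)}{|b_j|}+\ln\frac{|b_j|}{\alpha\omega}+\ln\omega\Big)
\le v_T(a_j)+\frac{b_j^2}{\alpha\omega}+|b_j|\ln\omega .$$

We sum over the pieces and use $\alpha=A/T$ to obtain $H\le\frac32A+A+A\ln\omega$. Lemma 3 then bounds the first sum by $15A\sqrt{\Lambda T}$, with probability at least $1-\delta/2$.

For the second sum, let $Y_{j,t}=\mathbf 1[\tau_j=t]$. Then $\sum_tY_{j,t}\le1$, and Lemma 1 gives

$$\mathbb E_{t-1}Y_{j,t}=\mathbf 1[\tau_j\ge t]\,\frac{\langle r_t,\varphi_j\rangle^2}{2B}.$$

Since $p-p_t=\sum_{j:\tau_j\ge t}b_j\varphi_j$, Lemma 2 with $\kappa=1$ yields, with probability at least $1-\delta/2$,

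$$\sum_t\langle r_t,p-p_t\rangle\le\sqrt{2B}\sum_j|b_j|\sum_t\sqrt{\mathbb E_{t-1}Y_{j,t}}\le2A\sqrt{BT\ln(4/\delta)}.$$

Inserting both bounds into (3) proves the theorem. ∎

### 4.2 Boolean functions and DNF formulas

**Corollary 1.** *On $\{0,1\}^n$, the following hold, with running time polynomial in $n$ and the number of examples.*

*(i) The Boolean functions of spectral norm at most $A$, where $A\ge1$, can be learned agnostically from $O\big(A^2\epsilon^{-2}\log\frac1{\epsilon\delta}\big)$ quantum examples.*

*(ii) If $fp\ge1$ everywhere for some $p$ with $\|\hat p\|_1\le A$, then $f$ can be learned to error $\epsilon$ from $O\big(A^2\epsilon^{-2}\log\frac A{\epsilon\delta}\big)$ quantum examples. In particular, $O\big(s^2\epsilon^{-2}\log\frac s{\epsilon\delta}\big)$ examples suffice for DNF formulas with $s$ terms.*

*Proof.* We apply Theorem 1 to the characters and the hinge loss, and then round by (2). Each step is run with confidence parameter $\delta/2$.

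In (i), let $p$ be the best concept. Then $L(p)=2\,\mathrm{opt}$, and Parseval's identity allows $R=1$. In (ii), $L(p)=0$ and we take $R=A$. In both cases the stated number of examples makes the excess risk at most $\epsilon$.

For a DNF formula, encode true as $+1$ and let $\Omega_1,\dots,\Omega_s$ be the subcubes defined by its terms. Then $p=2\sum_i\mathbf 1_{\Omega_i}-1$ satisfies $fp\ge1$ and $\|\hat p\|_1\le2s+1$. The running time is checked in Section 7.3. ∎

Part (i) covers parity decision trees with $s$ leaves, with $A=s$, and Boolean functions with $k$ nonzero coefficients, with $A=\sqrt k$. Part (ii) removes the term $s^3/\epsilon$ from the bound of [11], and needs no queries.

### 4.3 Sharpness and limitations

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following properties.*

*(i) Let $\ell(u,y)=-uy$ and $2^n\ge10^6T$. Suppose a learner uses $T$ quantum examples and is proper, meaning that its output satisfies $\|\hat h\|_1\le A$. Then for some $f$, with probability at least $1/2$,*

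$$L(h)-\min_{\|\hat p\|_1\le A}L(p)\ \ge\ c_0A\sqrt{\frac{\ln(1+T)}{T}} .$$

*(ii) Let $d\ge0$, $\epsilon\le1/40$ and $n\ge C_0\log(2^d/\epsilon)$. Suppose $\mathcal C$ contains all Boolean functions of the first $d$ bits. Then every agnostic learner for $\mathcal C$ with $\delta=1/3$ uses at least $c_02^d/\epsilon^2$ quantum examples.*

The proof is in Section 7.2. Both parts allow unlimited computation and joint measurements of all the examples. Part (ii) is an analogue, for deterministic labels, of the agnostic lower bound of Arunachalam and de Wolf [19].

Part (i) matches Theorem 1, including the logarithm. A Boolean function of $d$ bits has spectral norm at most $2^{d/2}$, so part (ii) matches Corollary 1(i) up to the factor $\log(1/\epsilon)$.

For decision trees with $s$ leaves, part (ii) gives $\Omega(s/\epsilon^2)$, while Corollary 1 is quadratic in $s$. The motivating example has spectral norm $s/2$, so no better estimate of the spectral norm can close this gap.

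## 5 Local dictionaries and decision trees

### 5.1 Local atoms

**Definition 3.** Let $C$ be a subcube that fixes exactly the variables in $U\subseteq[n]$, and let $\xi\subseteq[n]\setminus U$. The associated *local atom* is

$$\varphi_{C,\xi}=2^{|U|/2}\,\mathbf 1_C\,\chi_\xi .$$

This atom has unit norm, and its Fourier support is $\{\zeta:\zeta\setminus U=\xi\}$.

Let $\Omega$ be a subcube that fixes the variables in $V$, and let $U\subseteq V$. Let $C\supseteq\Omega$ be the subcube that keeps only the constraints on $U$, and put $m=|V\setminus U|$. Each of the other $m$ constraints has an indicator of the form $(1\pm\chi_{\{i\}})/2$. Expanding their product gives

$$2^{|V|/2}\,\mathbf 1_\Omega=2^{-m/2}\sum_{\xi\subseteq V\setminus U}\sigma_\xi\,\varphi_{C,\xi},\qquad\sigma_\xi\in\{-1,1\}. \tag{4}$$

The coefficients in (4) have $\ell^1$ norm $2^{m/2}$. The terms with $|\xi|\le m/10$ contribute at most $1$ to it, because the entropy bound on binomial sums gives

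$$\sum_{i\le m/10}\binom mi\le2^{0.47m}\le2^{m/2}. \tag{5}$$

So the terms of low degree are cheap to represent. A Fourier sample from any other term reveals more than a tenth of the variables still missing from $U$.

### 5.2 Agnostic learning from nearly linearly many examples

**Theorem 3.** *Let $1/\log_2(s/\epsilon)\le\gamma\le1/2$. Decision trees with at most $s$ leaves can be learned agnostically from*

$$O\Big(\Big(\frac s\epsilon\Big)^{\gamma}\,\frac{s}{\epsilon^2}\,\log\frac{s}{\epsilon\delta}\,\log^2\frac1\gamma\Big)$$

*quantum examples, in time $\mathrm{poly}(n)\cdot\big(\frac s\epsilon\log\frac1\delta\big)^{O(\log(1/\gamma))}$.*

For fixed $\gamma$ the time is polynomial. For $\gamma=1/\log_2(s/\epsilon)$ we have $(s/\epsilon)^\gamma=2$, and the number of examples is optimal up to logarithmic factors.

*Proof.* **Parameters and lists.** Put

$$D=\lceil\log_2(s/\epsilon)\rceil,\qquad G=2^{\gamma D},\qquad k=\lceil10\ln(1/\gamma)\rceil,\qquad A=\lceil\sqrt{Gs}\,\rceil .$$

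Then $G\le2(s/\epsilon)^\gamma$ and $0.9^k\le\gamma$.

We use the hinge loss, and in step 3 we measure the characters. Call the outcome $\zeta_t$. If $\zeta_t=\bot$, the list $N_t$ is empty. Otherwise it consists of all atoms $\varphi_{C,\,\zeta_t\setminus U}$ such that

- $U$ is a union of at most $k$ earlier outcomes (possibly none), with $|U|\le D$;
- $C$ is a subcube that fixes exactly the variables in $U$.

We may take $K=(T+1)^k2^D$. We set $\Lambda=(k+1)\ln(2KT)+\ln(4/\delta)$.

**The fixed comparator.** Let $c$ be an optimal tree, with no variable repeated along a path. Its leaves are disjoint subcubes $\Omega$, with labels $c_\Omega$ and depths $d_\Omega$. Put $\phi_\Omega=2^{d_\Omega/2}\mathbf 1_\Omega$ and

$$p=\sum_{\Omega:\ d_\Omega\le D}c_\Omega\,2^{-d_\Omega/2}\,\phi_\Omega .$$

The omitted leaves have total measure at most $s2^{-D}\le\epsilon$, so $L(p)\le2\,\mathrm{opt}+\epsilon$. From now on we consider only leaves of depth at most $D$. By Cauchy–Schwarz,

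$$\sum_\Omega2^{-d_\Omega/2}\le\sqrt s. \tag{6}$$

**The state of a leaf.** Fix a leaf $\Omega$ with variable set $V$. For the analysis only, we maintain a set $U\subseteq V$ and a family $\mathcal S$ of subsets of $V\setminus U$. Both start empty. With $m=|V\setminus U|$, define

$$\mathcal L=\begin{cases}\{\xi\subseteq V\setminus U:\ |\xi|\le m/10\}&\text{if }m>\gamma D,\\ \{\xi:\ \xi\subseteq V\setminus U\}&\text{if }m\le\gamma D.\end{cases}$$

Define also

$$\Gamma_1=\{\zeta\subseteq V:\ \zeta\setminus U\in\mathcal L\setminus\mathcal S\},\qquad\Gamma_2=\{\zeta\subseteq V:\ \zeta\setminus U\notin\mathcal L\}.$$

At the end of round $t$ the state changes as follows.

- If $\zeta_t\in\Gamma_1$, we add $\zeta_t\setminus U$ to $\mathcal S$.
- If $\zeta_t\in\Gamma_2$, we replace $U$ by $U\cup\zeta_t$ and empty $\mathcal S$. This ends the current *stage*.

A stage with $m\le\gamma D$ never ends, since $\Gamma_2$ is then empty. Each change of stage replaces $m$ by less than $0.9m$. Hence at most $k$ stages have $m>\gamma D$, and $U$ is always a union of at most $k$ outcomes.

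**The moving comparator.** Using the state at the start of round $t$ and the notation of (4), put

$$\phi_{\Omega,t}=2^{-m/2}\sum_{\xi\in\mathcal S}\sigma_\xi\,\varphi_{C,\xi},\qquad p_t=\sum_\Omega c_\Omega\,2^{-d_\Omega/2}\,\phi_{\Omega,t}.$$

If $\xi$ enters $\mathcal S$ in round $t<T$, then $\varphi_{C,\xi}\in N_t$. This gives a piece of weight $2^{-d_\Omega/2}2^{-m/2}$ on the signed atom $c_\Omega\sigma_\xi\varphi_{C,\xi}$. Its interval runs from $t+1$ to the last round of the stage, or to $T$ if the stage does not end. The pieces active in round $t$ are determined by $\mathcal F_{t-1}$.

In every stage, $|\mathcal L|\,2^{-m/2}\le\sqrt G$. This follows from (5) when $m>\gamma D$, and from $|\mathcal L|=2^m\le G$ otherwise. By (6), the active weight is therefore always at most $\sqrt{Gs}\le A$, and the total weight of all pieces is at most $(k+1)A$. So we have a moving comparator, with cost

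$$H\le(k+1)A\ln\frac{3A}{2\alpha}\le(k+1)A\ln(2KT)\le A\Lambda .$$

By Lemma 3, with probability at least $1-\delta/2$,

$$\sum_t\langle r_t,p_t-h_t\rangle\le15A\sqrt{\Lambda T}. \tag{7}$$

**The missing part.** For the state of $\Omega$ at the start of round $t$, let $\lambda=|\mathcal L|2^{-m}\le1$ and

$$Y_{\Omega,t}=\lambda\,\mathbf 1[\zeta_t\in\Gamma_1]+\mathbf 1[\zeta_t\in\Gamma_2],\qquad E_i=\sum_{\zeta\in\Gamma_i}\hat r_t(\zeta)^2\quad(i=1,2).$$

Then $Y_{\Omega,t}\in[0,1]$, and Lemma 1 gives $\mathbb E_{t-1}Y_{\Omega,t}=(\lambda E_1+E_2)/2$.

By (4), $\phi_\Omega-\phi_{\Omega,t}$ is the sum of two functions. The terms with $\xi\in\mathcal L\setminus\mathcal S$ form a function of norm at most $\sqrt\lambda$ with Fourier support in $\Gamma_1$. The terms with $\xi\notin\mathcal L$ form a function of norm at most $1$ with Fourier support in $\Gamma_2$. Therefore

$$|\langle r_t,\phi_\Omega-\phi_{\Omega,t}\rangle|\le\sqrt{\lambda E_1}+\sqrt{E_2}\le2\sqrt{\mathbb E_{t-1}Y_{\Omega,t}} .$$

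In one stage, the event $\zeta_t\in\Gamma_1$ occurs at most $|\mathcal L|$ times and the event $\zeta_t\in\Gamma_2$ at most once. By (5), a stage with $m>\gamma D$ thus contributes at most $|\mathcal L|^22^{-m}+1\le2$ to $\sum_tY_{\Omega,t}$. A stage with $m\le\gamma D$ contributes at most $2^m\le G$. Hence $\sum_tY_{\Omega,t}\le2k+G$.

We apply Lemma 2 with weights $2^{-d_\Omega/2}$ and use (6). With probability at least $1-\delta/2$,

$$\sum_t\langle r_t,p-p_t\rangle\le2\sqrt s\,\sqrt{2T\big(2k+G+\ln(2/\delta)\big)}\le4A\sqrt{\Lambda T}, \tag{8}$$

where the last step uses $2k+G+\ln(2/\delta)\le2G\Lambda$.

**Choice of $T$.** Inequality (3) holds for any functions $p_t$. Together with (7) and (8), it gives, with probability at least $1-\delta$,

$$L(\bar h)\le2\,\mathrm{opt}+\epsilon+19A\sqrt{\Lambda/T}.$$

We have $\Lambda=O(k^2\log(T+1)+kD+\log(1/\delta))$ and $k=O(\log D)$. The last term is thus at most $\epsilon/2$ when $T$ is a sufficiently large constant multiple of $Gs\epsilon^{-2}k^2\log(s/(\epsilon\delta))$.

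Rounding by (2) gives error at most $\mathrm{opt}+\epsilon$. We halve $\delta$ to account for this last step. By Section 7.3, the running time is polynomial in $n$, $K$ and $T$, which gives the stated bound. ∎

**Remark (random labels).** Theorems 1 and 3 also hold for the mixture-of-superpositions examples of [7], in which each example is $|\psi_F\rangle$ for an independent random labelling $F$. Define the risk and the residual by averaging over $F$. By Jensen's inequality, the probabilities in Lemma 1 become lower bounds, and the proofs use them only in that direction. The moment bounds in Section 7.1 are unchanged.

## 6 Conclusion

One measurement of the residual per round is enough to learn over an $\ell^1$ ball at the optimal proper rate, with no dependence on the size of the dictionary. This determines the agnostic quantum sample complexity of the Boolean functions of bounded spectral norm up to a factor $\log(1/\epsilon)$. With local atoms, the same algorithm learns decision trees in polynomial time with an exponent of $s$ arbitrarily close to the optimal value $1$.

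Three gaps remain. We do not know whether the factor $\log(1/\epsilon)$ in Corollary 1(i) is necessary. For trees, we reach $\tilde O(s/\epsilon^2)$ examples only in slightly superpolynomial time. For DNF formulas our bound is still quadratic in $s$, because (6) can fail when the subcubes overlap.

## 7 Appendix

### 7.1 Following a moving comparator

*Proof of Lemma 3.* Define

$$\Delta_t=\sum_aw_t(a)z_t(a)-\sum_a\nu_t(a)\ln(1+z_t(a)).$$

We first bound $\sum_t\Delta_t$ from below, for every run of the algorithm. The update rules give

$$\|\tilde w_t\|_1\le\|v_{t-1}\|_1+2\alpha K,\qquad\|w_t\|_1=\|\tilde w_t\|_1-A(\rho_t-1),\qquad\|v_t\|_1=\|w_t\|_1+\sum_aw_t(a)z_t(a).$$

We sum over $t$ and use $\|v_T\|_1\ge0$, $\ln\rho_t\le\rho_t-1$ and $\alpha KT=A$. This yields

$$A\sum_t\ln\rho_t\le2A+\sum_t\sum_aw_t(a)z_t(a). \tag{9}$$

The atom of piece $i$ receives weight $\alpha$ at the start of round $\min I_i$, and later injections only increase its weight. Hence

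$$v_{\max I_i}(a_i)\ge\alpha\prod_{t\in I_i}\frac{1+z_t(a_i)}{\rho_t}.$$

Take logarithms, multiply by $\beta_i$, and sum over $i$. Since $\|\nu_t\|_1\le A$ and $\rho_t\ge1$,

$$\sum_t\sum_a\nu_t(a)\ln(1+z_t(a))\le H+A\sum_t\ln\rho_t .$$

Combining this with (9) gives

$$-\sum_t\Delta_t\le H+2A. \tag{10}$$

We next bound $\sum_t\Delta_t$ from above. For a signed atom $a$, let $z^0=\eta\,r_t(x_t)a(x_t)$ and $z=z_t(a)$. Since $|r_t|\le1$ and $\|a\|_2\le1$,

$$\mathbb E_{t-1}z^0=\eta\langle r_t,a\rangle,\qquad\mathbb E_{t-1}(z^0)^2\le\eta^2 .$$

Clipping gives $|z|\le|z^0|$ and $|z-z^0|=(|z^0|-\frac12)_+\le(z^0)^2/2$. Also, $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$. The vectors $w_t$ and $\nu_t$ are $\mathcal F_{t-1}$-measurable and have mass at most $A$, so

$$\mathbb E_{t-1}\Delta_t\le\eta\langle r_t,h_t-p_t\rangle+2A\eta^2. \tag{11}$$

Since $|\ln(1+z)|\le2|z|$, we have $|\Delta_t|\le\sum_a(w_t(a)+2\nu_t(a))|z_t(a)|$. Thus $X_t=\Delta_t/(3A)$ satisfies $|X_t|\le\frac12$, and Minkowski's inequality gives $\mathbb E_{t-1}X_t^2\le\eta^2$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get

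$$\mathbb E_{t-1}e^{X_t}\le\exp(\mathbb E_{t-1}X_t+\eta^2).$$

By Markov's inequality for the resulting supermartingale, with probability at least $1-\delta/2$,

$$\sum_t\Delta_t\le\sum_t\mathbb E_{t-1}\Delta_t+3AT\eta^2+3A\ln(2/\delta). \tag{12}$$

Combining (10), (11) and (12),

$$\eta\sum_t\langle r_t,p_t-h_t\rangle\le H+2A+3A\ln(2/\delta)+5AT\eta^2\le6A\Lambda+5AT\eta^2 .$$

Here we used $\frac92+3\ln(2/\delta)\le5\ln(4/\delta)\le5\Lambda$. Finally, write $\eta=x\sqrt{\Lambda/T}$ with $\frac12<x\le1$, and note that $6/x+5x\le15$. ∎

### 7.2 Lower bounds

We use standard facts from quantum information [20]. The squared fidelity $F$ is multiplicative under tensor products and satisfies $\frac12\|\rho-\sigma\|_1\le\sqrt{1-F(\rho,\sigma)}$. For qubits it equals $\mathrm{tr}(\rho\sigma)+2\sqrt{\det\rho\det\sigma}$. By Holevo's bound, a measurement of $\rho_\xi$ reveals at most $\mathbb E_\xi S(\rho_\xi\|\sigma)$ nats about $\xi$, for any fixed state $\sigma$. Here $S(\cdot\|\cdot)$ is the relative entropy.

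#### 7.2.1 Reduction to product states

**Lemma 4.** *Let $\mu$ be uniform on $M$ points. Define $q\le5T/M$ by $1-2q=e^{-10T/M}$, and let $|e_{\pm1}\rangle=\sqrt{1-q}\,|0\rangle\pm\sqrt q\,|1\rangle$. There is a procedure, independent of $f$, that turns $\bigotimes_x|e_{f(x)}\rangle$ into $T$ quantum examples, except with probability at most $0.002$.*

*Proof.* Let $(\pi_m)$ be the Poisson law with mean $10T$, and let $|\Psi_f\rangle=\bigoplus_{m\ge0}\sqrt{\pi_m}\,|\psi_f\rangle^{\otimes m}$. If $f$ and $g$ differ at $j$ points, then

$$\langle\Psi_f|\Psi_g\rangle=\sum_m\pi_m(1-j/M)^m=e^{-10Tj/M}=(1-2q)^j .$$

The product states have the same inner products, so an isometry maps them to the states $|\Psi_f\rangle$. Apply it and measure $m$. The Chernoff bound gives $\Pr[m<T]\le(10e^{-9})^T<0.002$. ∎

Suppose the values $f(x)$ are independent. Then the averaged input state is still a product. A point with $\mathbb Ef(x)=\theta$ contributes the factor

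$$\sigma_\theta=\begin{pmatrix}1-q&\theta\sqrt{q(1-q)}\\ \theta\sqrt{q(1-q)}&q\end{pmatrix}.$$

The formula for qubits gives

$$F(\sigma_\theta,\sigma_{-\theta})=1-4\theta^2q(1-q). \tag{13}$$

Now suppose $q\le\frac14$ and $\theta^2\le\frac14$. The smaller eigenvalue $q'$ of $\sigma_{\pm\theta}$ satisfies $(q-q')(1-q-q')=\theta^2q(1-q)$. Hence $0\le q-q'\le2\theta^2q$ and $q'\ge q/2$. Since $\sigma_0$ is the diagonal part of $\sigma_{\pm\theta}$, concavity of the binary entropy $H_2$ gives

$$S(\sigma_{\pm\theta}\|\sigma_0)=H_2(q)-H_2(q')\le(q-q')\ln(1/q')\le2\theta^2q\ln(2/q). \tag{14}$$

#### 7.2.2 Proof of Theorem 2(i)

Let $M$ be the power of two in $[5\cdot10^5T,10^6T)$. We use targets that depend only on the first $\log_2M$ bits. The other input qubits are then in a fixed state, so Lemma 4 applies with $M$ points and $q\le10^{-5}$.

Put $\epsilon_0=2\sqrt{\ln M/M}$ and $\theta=7\epsilon_0\le\frac12$. Choose $\chi_\xi$ uniformly among the $M$ characters of these bits. Given $\xi$, choose the $M$ values of $f$ independently, with means $\theta\chi_\xi(x)$. By Hoeffding's inequality, with probability at least $1-2/M$,

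$$\big|\hat f(\zeta)-\theta\,\mathbf 1[\zeta=\xi]\big|\le\epsilon_0\quad\text{for all }\zeta .$$

Suppose this holds and the excess risk of $h$ is at most $A\epsilon_0$. Comparison with $A\chi_\xi$ gives

$$\theta\,\hat h(\xi)+A\epsilon_0\ge\langle h,f\rangle\ge A(\theta-\epsilon_0)-A\epsilon_0 .$$

Thus $\hat h(\xi)\ge4A/7$, and the largest coefficient of $h$ identifies $\xi$.

By (14), a measurement of the product state reveals at most

$$2M\theta^2q\ln(2/q)=392\,q\ln(2/q)\ln M\le0.05\ln M$$

nats about $\xi$. By Fano's inequality, it identifies $\xi$ with probability at most $0.05+\ln2/\ln M<0.11$.

So the excess risk is at most $A\epsilon_0$ with probability at most $0.11+0.002+2/M<\frac12$. This holds on average over $f$, and hence for some $f$. Finally, $\epsilon_0\ge0.002\sqrt{\ln(1+T)/T}$. ∎

#### 7.2.3 Proof of Theorem 2(ii)

Let $M=2^n$ and $\theta=40\epsilon$. We may assume that the learner uses $T\le2^d/\epsilon^2$ examples. Choose a uniformly random Boolean function $c$ of the first $d$ bits. Given $c$, choose the $M$ values of $f$ independently, with means $\theta c(x)$.

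The learner is a measurement $\{P_g\}$, indexed by classifiers, on a space of dimension $(2M)^T$. For every $f$, it outputs $g$ with probability at most $\mathrm{tr}\,P_g$, and these traces sum to $(2M)^T$. Applying Hoeffding's inequality to each fixed $g$, we find that the output satisfies

$$\Pr\big[\langle g,f-\theta c\rangle>\epsilon\big]\le(2M)^Te^{-M\epsilon^2/2}.$$

Likewise, $\Pr[\langle c,f\rangle<\theta-\epsilon]\le e^{-M\epsilon^2/2}$. Both bounds are below $0.005$ when $C_0$ is large enough.

When the learner succeeds, $\langle g,f\rangle\ge\langle c,f\rangle-2\epsilon$. Outside the two events above, this implies $\langle g,c\rangle\ge1-4\epsilon/\theta=0.9$.

Now run the learner on the examples produced by Lemma 4, with an arbitrary output if that procedure fails. Then $\langle g,c\rangle\ge0.9$ with probability at least $0.65$, so

$$\mathbb E\langle g,c\rangle\ge0.65\cdot0.9-0.35>0.2 .$$

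On the other hand, fix $x$. The sign $c(x)$ is uniform. It affects only the $m=M/2^d$ qubits whose points share their first $d$ bits with $x$. By (13),

$$\mathbb E[g(x)c(x)]\le\tfrac12\big\|\sigma_\theta^{\otimes m}-\sigma_{-\theta}^{\otimes m}\big\|_1\le\sqrt{4\theta^2qm}\le\theta\sqrt{20T/2^d}.$$

Averaging over $x$ and comparing the two bounds gives $T\ge10^{-6}\,2^d/\epsilon^2$. ∎

### 7.3 Running time

In Corollary 1 and Theorem 3 we may take $A$ to be an integer. At most $2KT$ weights are nonzero. Every atom is a character or a local atom with $|U|\le D$, so it can be evaluated in polynomial time and takes values in $\mathbb Z[\sqrt2]$.

We store the weights exactly, as numerators in $\mathbb Z[\sqrt2]$ over a common denominator in $\mathbb Z[\sqrt2]$. In each round, the new numerators and denominator are linear combinations of the old ones, with coefficients of bit length $O(\log(AKT))$. The bit lengths therefore grow by $O(\log(AKT))$ per round. Signs in $\mathbb Z[\sqrt2]$ can be decided in polynomial time.

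It follows that the updates, the reversible computation of the flag $\mathbf 1[yh_t(x)<1]$, and the final choice of threshold all take time polynomial in $n$, $K$ and $T$.
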